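\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lt}[1]{\left\|#1\right\|_{L^2}}

\begin{document}
\title{Distortion Bounds for $k$-Locally Euclidean Metrics\\ and $k$-Locally Positive Semidefinite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A metric space is $k$-locally Euclidean if any $k$ of its points embed isometrically in Euclidean space. Such metrics arise when a semidefinite program is relaxed by testing only the $k\times k$ principal submatrices of a Gram matrix. Bourgain's theorem embeds every $n$-point metric in Hilbert space with distortion $O(\log n)$, while the known locally Euclidean examples need distortion about $\sqrt{\log n}$.

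We prove that for each fixed $k\ge3$ the largest distortion $c_2(n,k)$ of an $n$-point $k$-locally Euclidean space satisfies
\[
c_k(\log n)^{\frac12+\frac1{9k}}\le c_2(n,k)\le C_k(\log n)^{\frac12+\frac Ck},
\]
where $C$ is an absolute constant. The upper bound improves on Bourgain's once $k$ exceeds an absolute constant. It rests on a version of Kirszbraun's theorem: a Lipschitz map from a subset of a finite $k$-locally Euclidean space into $\R^m$ extends to the whole space at a cost of $O(m^{C/k}+\log m)$ in the Lipschitz constant.
\end{abstract}

\noindent AMS-MSC: 15B48, 46B85; 15A45, 90C22

\section{Introduction}

The variable of a semidefinite program is often the Gram matrix of a configuration of points, with constraints on the distances between them. A cheaper program results if positive semidefiniteness (PSD) is imposed only on small blocks, that is, if the variable ranges over
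\[
S^+_{n,k}:=\{A\in\R^{n\times n}\mid A=A^T\text{ and every $k\times k$ principal submatrix of $A$ is PSD}\}.
\]
The gap between $S^+_{n,k}$ and the PSD cone has been measured by Frobenius distance \cite{BDMS}, by eigenvalues \cite{BDSS,ABDLR} and, for $k=n-1$, by the determinant \cite{FMS}. Here we measure it by the distances themselves.

Let $k\ge3$. Call a metric or pseudometric space \emph{$k$-locally Euclidean} if every set of at most $k$ points embeds isometrically in a Euclidean space. Each $A=(a_{ij})\in S^+_{n,k}$ defines such a space by
\begin{equation}\label{gram}
d(i,j)^2=a_{ii}+a_{jj}-2a_{ij}.
\end{equation}
The \emph{distortion} $c_2(X)$ of a finite metric space is the least $K$ for which some map $\psi$ into Hilbert space satisfies $d(x,y)/K\le|\psi(x)-\psi(y)|\le d(x,y)$ for all $x,y$. Let $c_2(n,k)$ be the supremum of $c_2(X)$ over $k$-locally Euclidean metric spaces with at most $n$ points.

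Estimating this quantity is the isometric Hilbert space case of the local versus global problem of Arora, Lov\'asz, Newman, Rabani, Rabinovich and Vempala \cite{ALNRRV}. The work of Charikar, Makarychev and Makarychev \cite{CMM} gives an upper bound of order $\log(n/k)$ and a lower bound of order $(\log n/(\log k+\log\log n))^{1/2}$. For fixed $k$, this leaves open every exponent of $\log n$ between $1/2$ and $1$. A related question on unions of Euclidean spaces is treated in \cite{CMMV}.

Two classical results are the models for ours.
\begin{itemize}
\item \textbf{Bourgain's theorem} \cite{Bou}: every $n$-point metric space has distortion $O(\log n)$. This is sharp \cite{LLR}, so $c_2(n,3)$ has order $\log n$.
\item \textbf{Kirszbraun's theorem} \cite{Kir}: a Lipschitz map from a subset of a Euclidean space into $\R^m$ extends with the same Lipschitz constant. For an arbitrary metric domain, extending each coordinate separately costs a factor $\sqrt m$.
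\end{itemize}

Our main result determines the exponent to be $\frac12+\Theta(\frac1k)$.

\begin{thm}[Extended Bourgain's theorem]\label{main}
There is an absolute constant $C$, and for every $k\ge3$ there are $c_k,C_k>0$, such that for all $n\ge2$,
\[
c_k(\log n)^{\frac12+\frac1{9k}}\le c_2(n,k)\le C_k(\log n)^{\frac12+\frac Ck}.
\]
\end{thm}

Since $c_2(n,k)$ is nonincreasing in $k$, a sequence $k=k(n)$ satisfies $c_2(n,k)\le(\log n)^{1/2+o(1)}$ if and only if $k\to\infty$. In matrix terms, for every $A\in S^+_{n,k}$ there is a PSD matrix that reproduces all the quantities \eqref{gram} within a factor $C_k^2(\log n)^{1+2C/k}$. By Example~\ref{sharp}, some $A\in S^+_{n,k}$ requires a factor $c_k^2(\log n)^{1+2/(9k)}$.

\begin{thm}[Extended Kirszbraun's theorem]\label{ext}
Let $X$ be a finite $k$-locally Euclidean metric space, with $k\ge3$, and let $S\subseteq X$. Every $1$-Lipschitz map $S\to\R^m$ extends to $X$ with Lipschitz constant at most $C(m^{C/k}+\log m)$, where $C$ is absolute.
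\end{thm}

The constant $C$ is not optimized. For small $k$, such as $k=4$, neither upper bound improves on the classical one, and the exact coefficient of $1/k$ in Theorem~\ref{main} remains open. The closest precedents for Theorem~\ref{ext} are the extension theorems of Johnson and Lindenstrauss \cite{JL} for general domains and of Marcus and Pisier \cite{MP} for $L_p$.

The proof starts from Ball's method of reversible random walks \cite{Ball}. In a $k$-locally Euclidean space, doubling the length of such a walk multiplies its mean square displacement by at most $2(1+\alpha)$, where $\alpha=1/(k-2)$. In Euclidean space the factor is $2$. The excess cannot be paid at every scale, because there may be about $\log n$ scales. We therefore give the two halves of the doubled walk correlation $\alpha$, so that $2(1+\alpha)$ becomes the Euclidean factor as well. The underlying correlation matrix has off-diagonal entries $-1/(k-2)$. It is a singular block of the extremal matrix in the determinant bound of Fallat, Mondal and Sendov \cite{FMS}. A loss now occurs only when an $m\times m$ quadratic variation matrix $A$ fluctuates, and strict convexity of $\tr A^p$ pays for that loss over all scales together. Eldan and Mikulincer \cite{EM} use fluctuations of a martingale integrand in a related way to measure distance from Gaussianity.

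\section{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\langle\cdot,\cdot\rangle$ for the corresponding inner products. For a random scalar or vector $V$, put $\Lt V=(\E|V|^2)^{1/2}$. An \emph{isometry} between coordinate spaces is a matrix $O$ with $O^TO=I$. The letters $c,C$ denote positive absolute constants that may change from line to line. For $k\ge4$ set
\[
\alpha=\frac1{k-2},\qquad w=\frac{1+\alpha}2\in\Big[\frac12,\frac34\Big],\qquad \gamma=2\sqrt w=\sqrt{2(1+\alpha)}.
\]

Points $x,y_1,\dots,y_{k-1}$ of a Euclidean space satisfy $\sum_{i<j}|y_i-y_j|^2\le(k-1)\sum_i|y_i-x|^2$. Hence, if they are random points of a $k$-locally Euclidean space and the $y_i$ are exchangeable given $x$, then
\begin{equation}\label{star}
\Lt{d(y_1,y_2)}\le\gamma\Lt{d(x,y_1)}.
\end{equation}

If symmetric matrices $X,Y$ have orthonormal eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$, then
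\begin{equation}\label{transfer}
\tr f(X)g(Y)=\sum_{i,j}f(a_i)g(b_j)\langle u_i,v_j\rangle^2.
\end{equation}
Thus every scalar inequality between finite sums of products $f(a)g(b)$ gives a trace inequality.

\section{Trace Inequalities}

This section contains the two deterministic facts needed in Section~\ref{sec:double}. Let $p>1$. For $L\times m$ matrices $h,g,u$, with $A=h^Th$ and $B=g^Tg$, define
\begin{align*}
F(h)&=\tr A^p, & \|u\|_B&=\|uB^{(p-1)/2}\|,\\
\rho(h,g)&=\|hA^{(p-1)/2}-gB^{(p-1)/2}\|, & D(h,g)&=F(h)-F(g)-2p\langle h-g,gB^{p-1}\rangle,\\
\delta(A,B)&=\|A^{p/2}-B^{p/2}\|, & \Delta(A,B)&=\tr A^p-\tr B^p-p\tr B^{p-1}(A-B).
\end{align*}
Both $\rho$ and $\delta$ are metrics. The function $F$ is a power of a Schatten norm, so $F$ and $D(\cdot,g)$ are convex.

\begin{lem}\label{trace}
There is an absolute $p_0\in(1,1.1]$ such that the following hold for $1<p\le p_0$.
\begin{itemize}
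\item[(a)] $(p-1)\delta(A,B)^2\le\Delta(A,B)\le\delta(A,B)^2$ and $\|A^{1/2}-B^{1/2}\|_B\le\delta(A,B)$.
\item[(b)] $D(h,g)=p\|h-g\|_B^2+\Delta(A,B)$.
\item[(c)] $0.99\,\rho(h,g)^2\le D(h,g)\le1.01\,\rho(h,g)^2$ and $\delta(A,B)\le\sqrt2\,\rho(h,g)$.
\item[(d)] $\rho(h+u,h)\le C\rho(h-u,h)$.
\end{itemize}
\end{lem}

\begin{proof}
By \eqref{transfer} and homogeneity, (a) reduces to the following inequalities for $a\ge0$:
\[
pa\le(2-p)a^p+2(p-1)a^{p/2},\qquad 2a^{p/2}\le pa+2-p,\qquad |a^{1/2}-1|\le|a^{p/2}-1|.
\]
The first two are weighted arithmetic-geometric mean inequalities and the third is clear. Expanding the square gives (b).

For the rest, replace $h$ by the symmetric matrix $\widehat h=\left(\begin{smallmatrix}0&h\\h^T&0\end{smallmatrix}\right)$, and likewise $g$ and $u$. Under \eqref{transfer}, the quantities $2D(h,g)$ and $2\rho(h,g)^2$ correspond to
\[
|a|^{2p}-|b|^{2p}-2p\,b|b|^{2p-2}(a-b)\qquad\text{and}\qquad(a|a|^{p-1}-b|b|^{p-1})^2.
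\]
Their ratio tends to $1$ as $p\to1$, uniformly in $a\ne b$. Indeed, it equals $1$ if $b=0$, and otherwise we may take $b=1$. Near $a=1$ use Taylor's formula. For large $|a|$ both expressions are $|a|^{2p}(1+O(1/|a|))$. On the remaining compact set use continuity. This gives the first part of (c). The second follows from $\big||a|^p-|b|^p\big|\le\big|a|a|^{p-1}-b|b|^{p-1}\big|$, since $A^{p/2}$ is a diagonal block of $|\widehat h|^p$.

For (d), put $X=\widehat h$, $U=\widehat u$ and $s=2p-2$. The second scalar expression above is within absolute factors of $(a-b)^2(|a|^s+|b|^s)$. So $\rho(h\pm u,h)^2$ is within absolute factors of $\tr U^2(|X\pm U|^s+|X|^s)$, and it suffices to show
\begin{equation}\label{refl}
\tr U^2|X+U|^s\le C\tr U^2(|X|^s+|X-U|^s).
\end{equation}
For $\lambda>0$, let $\Pi,Q,Q'$ be the spectral projections on which $|X+U|>\lambda$, $|X|\le\lambda/5$ and $|X-U|\le\lambda/5$, respectively. The operator norm of $Q'UQ$ is at most $2\lambda/5$. Eigenpairs $(a,v)$ of $X+U$ and $(b,v')$ of $X$ satisfy $\langle v',Uv\rangle=(a-b)\langle v',v\rangle$, so $\|Q\Pi\|\le5\|U\Pi\|/(4\lambda)$. The decomposition
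\[
U\Pi=U(I-Q)\Pi+(I-Q')UQ\Pi+(Q'UQ)Q\Pi
\]
therefore gives $\|U\Pi\|\le2\|U(I-Q)\|+2\|U(I-Q')\|$. Squaring and integrating against $s\lambda^{s-1}d\lambda$ yields \eqref{refl}.
\end{proof}

For $m\times m$ PSD matrices $A,B$, let
\[
b(A,B)^2=\max\sum_{i=1}^m\Big(\sqrt{e_i^TAe_i}-\sqrt{e_i^TBe_i}\Big)^2,
\]
the maximum being over orthonormal bases. This is the Bures distance in the form of \cite{FC}. If $h$ has at least $m$ rows and $h^Th=A$, then
\begin{equation}\label{bures}
b(A,B)=\min\{\|h-g\|: g^Tg=B\}.
\end{equation}
The inequality $\le$ is the triangle inequality for the vectors $he_i,ge_i$. If $A$ is invertible, equality holds for $g=h\Sigma$ and an eigenbasis of $\Sigma$, where $\Sigma\succeq0$ solves $\Sigma A\Sigma=B$. The singular case follows by a limit. Comparing the defining sums term by term also shows that
\begin{equation}\label{compl}
b(G-A,(1-w)G)\le4\,b(A,wG)\qquad\text{if }0\preceq A\preceq G.
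\end{equation}

The next lemma aligns a sequence of vectors with a fixed target without knowledge of its later terms.

\begin{lem}\label{align}
Let $G$ be an $m\times m$ PSD matrix, $L\ge m$ and $L'=(m+4)L$. Let $T$ be the $L'\times m$ matrix formed by $G^{1/2}$ followed by zero rows. Vectors $v_1,\dots,v_L\in\R^m$ are revealed in order. On seeing $v_i$, one can choose numbers $a_{ij}\ge0$ with $\sum_ja_{ij}^2=1$ and vectors $f_{ij}\in\R^{L'}$, for $0\le j\le m$, so that the following holds. All the $f_{ij}$ are orthonormal, and some isometry $O:\R^m\to\R^{L'}$ with range orthogonal to them satisfies
\[
\Big\|\sum_{i,j}a_{ij}f_{ij}v_i^T+\sqrt{1-w}\,OG^{1/2}-T\Big\|\le44\,b\Big(\sum_iv_iv_i^T,\,wG\Big).
\]
\end{lem}

\begin{proof}
We use increasing projections, in the manner of Cuculescu \cite{Cuc}. Maintain a PSD matrix $H$, initially $G$, and let $Q$ be the projection onto its kernel. On seeing $v_i$, choose the $a_{ij}$ in turn. Take $a_{ij}$ as large as possible subject to $\sum_{l\le j}a_{il}^2\le1$ and
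\[
\tilde v_{ij}\tilde v_{ij}^T\preceq H,\qquad\text{where }\tilde v_{ij}=a_{ij}(I-Q)v_i.
\]
Then subtract $\tilde v_{ij}\tilde v_{ij}^T$ from $H$ and update $Q$. Unless the first constraint is tight, the rank of $H$ drops. Hence $\sum_ja_{ij}^2=1$.

Maintain also a matrix $T_*$, initially $T$, with $T_*^TT_*=H$ and with range orthogonal to the vectors $f$ chosen so far. Before the subtraction we have $\tilde v_{ij}\tilde v_{ij}^T\preceq T_*^TT_*$, so some $f$ in the range of $T_*$ has $|f|\le1$ and $T_*^Tf=\tilde v_{ij}$. Add a multiple of an unused coordinate vector to make it a unit vector $f_{ij}$, and subtract $f_{ij}\tilde v_{ij}^T$ from $T_*$. Both properties of $T_*$ persist.

Now let $Q$ and $T_*$ have their final values. Let $V$ and $\widetilde V$ have rows $a_{ij}v_i^T$ and $\tilde v_{ij}^T$. By \eqref{bures}, there is $R$ with $R^TR=wG$ and $\|V-R\|=b_0:=b(V^TV,wG)$. The kernel projections increase and $Q(G-\widetilde V^T\widetilde V)=0$. Therefore
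\[
\|V-\widetilde V\|\le\|VQ\|,\qquad \|RQ\|^2=w\tr QG=w\|\widetilde VQ\|^2\le\tfrac34\|VQ\|^2.
\]
Since $\|VQ\|\le\|RQ\|+b_0$, we get $\|V-\widetilde V\|\le8b_0$, and so $b(\widetilde V^T\widetilde V,wG)\le9b_0$. Apply \eqref{compl}, and then \eqref{bures} inside the orthogonal complement of the $f_{ij}$. This gives $O$ with $\|T_*-\sqrt{1-w}\,OG^{1/2}\|\le36b_0$. As $T=\sum f_{ij}\tilde v_{ij}^T+T_*$, the lemma follows.
\end{proof}

All conditions in this construction are semialgebraic, so the choices can be made Borel measurable.

\section{Doubling a Random Step}\label{sec:double}

The following estimate is the core of the paper. Its essential feature is that the factor multiplying $u$ does not depend on the ratio $r/u$.

\begin{thm}\label{core}
There is an absolute $k_0$ with the following property. Let $Y$ be a finite $k$-locally Euclidean pseudometric space with $k\ge k_0$, let $0<u\le r$, and let $\Lambda\ge2$. Suppose that $\varphi:Y\to\R^m$ satisfies
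\[
|\varphi(x)-\varphi(y)|\le\min\{\Lambda d(x,y),\,d(x,y)+r\}\qquad\text{for all }x,y\in Y.
\]
Let $(x,y,Z)\in Y\times Y\times\R^m$ be random, with the same law as $(y,x,-Z)$, and assume $d(x,y)\le u$, $|Z|\le1$ and $|\E[Z\mid x]|\le u/r$. Then
\[
\E\langle\varphi(y)-\varphi(x),Z\rangle\le Cu\,(m^{C/k}+\log\Lambda).
\]
\end{thm}

For the proof, define a \emph{move} to be a random triple $(x,y,Z)$ with the same law as $(y,x,-Z)$, together with a sequence $(z_i,f_i,\xi_i)_{i=1}^L$, where $L\ge m$, and a filtration $(\mathcal F_i)_{i=0}^L$ such that:
\begin{itemize}
\item $x$ is $\mathcal F_0$-measurable, and $\xi_i$ is an $\mathcal F_i$-measurable standard normal variable independent of $\mathcal F_{i-1}$;
\item the \emph{coefficients} $z_i\in\R^m$ are $\mathcal F_{i-1}$-measurable and have finite fourth moments;
\item the \emph{frame} $f_1,\dots,f_L$ is an orthonormal basis of $\R^L$, and $f_i$ is $\mathcal F_{i-1}$-measurable.
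\end{itemize}
Put
\[
M=\sum_i\xi_iz_i,\qquad h=\sum_if_iz_i^T,\qquad A=h^Th=\sum_iz_iz_i^T.
\]
Then $\E|M|^2=\E\tr A$.

Only the joint law of these variables matters. By sampling them in order, we can write $(z_i,f_i)$ as a function of $(x,U,\xi_1,\dots,\xi_{i-1})$ and $(y,Z)$ as a function of $(x,U,\xi_1,\dots,\xi_L)$, where $U$ is an independent random seed. To \emph{run the move on} $\omega\in\R^L$ means to use $\xi_i=\langle f_i,\omega\rangle$ in these functions. In that case $M=h^T\omega$. If $\omega$ is standard Gaussian and independent of $(x,U)$, the run has the law of the move. This is because each $f_i$ is orthogonal to its predecessors and is chosen before $\xi_i$ is read.

Each move will also carry a \emph{target}, which is a deterministic $L\times m$ matrix $g_x$ for each starting point $x$. With $p\in(1,p_0]$ to be chosen, we track
\begin{align*}
\Psi&=\E\tr A^p, & \varepsilon&=\Lt{\rho(h,g_x)}, & \beta&=\Lt{\delta(A,g_x^Tg_x)},\\
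q&=\E\langle\varphi(y)-\varphi(x),Z\rangle, & \eta&=\Lt{M-Z}, & a&=\Lt{\varphi(y)-\varphi(x)}.
\end{align*}

\begin{proof}[Proof of Theorem~\ref{core}]
There are five steps. No constant below depends on $p$.

\medskip
\noindent{\it Step 1. The first move.} Given $x$, realize $(y,Z)$ as a function of a Brownian motion on $[0,1]$, and write $Z-\E[Z\mid x]$ as an It\^o integral with integrand $H$. The Burkholder--Davis--Gundy inequality for Hilbert space valued martingales gives $\E(\int|H|^2)^2\le C$. Approximate $H$ in the corresponding norm by a predictable step process on a deterministic grid. With the normalized Brownian increments as the $\xi_i$, the standard frame and $g_x=0$, we obtain a move with
\begin{equation}\label{start}
\varepsilon^2=\beta^2=\Psi\le C,\qquad\eta\le2u/r.
\end{equation}

\noindent{\it Step 2. Doubling.} From any move we build a new one, whose data carry primes. Sample $x$. Independently, take jointly Gaussian standard vectors $\omega_1,\dots,\omega_{k-1}\in\R^L$ with $\E\,\omega_i\omega_j^T=-\alpha I$ for $i\ne j$. They exist because $\alpha=1/(k-2)$. Run the move from $x$ on each $\omega_j$, with independent seeds $U_j$, and call the outcomes $y_j,Z_j,M_j,h_j,A_j$. Define
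\[
\tilde\omega=\frac{\omega_2+\alpha\omega_1}{\sqrt{1-\alpha^2}},\qquad
\tilde h=\frac{h_2-\alpha h_1}{1-\alpha},\qquad \tilde A=\tilde h^T\tilde h.
\]
The vector $\tilde\omega$ is standard Gaussian and independent of $x$, of run $1$ and of $U_2$.

The new move goes from $y_1$ to $y_2$, with
\begin{equation}\label{newZ}
Z'=-\sqrt w\,M_1+\sqrt{1-w}\,\tilde h^T\tilde\omega
=\frac{\sqrt w}{1-\alpha^2}\Big(M_2-M_1+\alpha(h_2^T\omega_1-h_1^T\omega_2)\Big).
\end{equation}
The last expression changes sign when runs $1$ and $2$ are exchanged. So $(y_1,y_2,Z')$ has the required symmetry.

To define the coefficients, add a run $0$. This is a copy of the old move, conditioned on its triple being $(y_1,x,-Z_1)$ and otherwise independent of everything. By symmetry it has the law of the old move. The new move first reveals the normal variables of run $0$, with its coefficients multiplied by $\sqrt w$. At the end of that part we add $x$, all of run $1$ and $U_2$ to the filtration. Then it reveals $\tilde\xi_i=\langle f_i,\tilde\omega\rangle$ in order, where $z_i,f_i$ now refer to run $2$.

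Since $\omega_1$ is known, $\tilde\xi_i$ determines $\langle f_i,\omega_2\rangle$. Thus $z_i,f_i$ are known before $\tilde\xi_i$ is read, and $\tilde\xi_i$ is a fresh standard normal variable. Give it the predictable coefficient
\[
\sqrt{1-w}\,\tilde h^Tf_i=\sqrt{1-w}\,\frac{z_i-\alpha h_1^Tf_i}{1-\alpha}.
\]
The result is
\begin{equation}\label{newA}
M'=\sqrt w\,M_0+\sqrt{1-w}\,\tilde h^T\tilde\omega,\qquad A'=wA_0+(1-w)\tilde A.
\end{equation}
The new frame and target are chosen in Step 4.

We have $M'-Z'=\sqrt w\,((M_0-Z_0)+(M_1-Z_1))$. Also, $\tilde h^T\tilde\omega$ has mean zero given $x$ and run $1$. The symmetry in \eqref{newZ} then gives
\[
q'=-2\,\E\langle\varphi(y_1)-\varphi(x),Z'\rangle=\gamma\,\E\langle\varphi(y_1)-\varphi(x),M_1\rangle.
\]
Together with \eqref{star}, this shows
\begin{equation}\label{scale}
\eta'\le\gamma\eta,\qquad q'\ge\gamma(q-a\eta),\qquad\Lt{d(y_1,y_2)}\le\gamma\Lt{d(x,y)}.
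\end{equation}

\noindent{\it Step 3. The change in $\Psi$.} Write $\tilde h=(1-\lambda)h_2+\lambda h^*$, where $\lambda=\alpha/(1-\alpha)$ and $h^*=2h_2-h_1$. Lemma~\ref{trace}(d) gives
\[
\Lt{\rho(h^*,h_2)}\le C\Lt{\rho(h_1,h_2)}\le C\varepsilon.
\]
By convexity, $D(\tilde h,h_2)\le\lambda D(h^*,h_2)$, and hence
\begin{equation}\label{close}
\Lt{\rho(\tilde h,h_2)}\le C\sqrt\alpha\,\varepsilon.
\end{equation}
The matrices $h^*$ and $h_2$ have the same mean given $x$, so
\[
\E F(h^*)-\Psi=\E D(h^*,g_x)-\E D(h_2,g_x)\le C\varepsilon^2.
\]
Convexity now gives $\E F(\tilde h)\le\Psi+C\alpha\varepsilon^2$. By \eqref{newA},
\[
w\tr A_0^p+(1-w)\tr\tilde A^p-\tr(A')^p=w\Delta(A_0,A')+(1-w)\Delta(\tilde A,A').
\]
Put $\kappa^2=\E\,\delta(A_0,A')^2+\E\,\delta(\tilde A,A')^2$. Lemma~\ref{trace}(a) yields
\begin{equation}\label{psi}
\Psi'\le\Psi+C\alpha\varepsilon^2-\frac{p-1}4\,\kappa^2.
\end{equation}

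\noindent{\it Step 4. The new frame and target.} Put $\tau=\kappa+\sqrt\alpha\,\varepsilon$. We claim that one can arrange
\begin{equation}\label{contract}
\beta'\le C\tau,\qquad\varepsilon'\le\tfrac34\varepsilon+C(\beta+\tau).
\end{equation}

Define $B_x\succeq0$ by $B_x^{p/2}=\E[A^{p/2}\mid x]$, and let $\sigma=\Lt{\delta(A,B_x)}$. Given $x$, the matrix $A_2^{p/2}-B_x^{p/2}$ is a centered function of $(\omega_2,U_2)$. Conditioning on $x$ and runs $0$ and $1$ averages out $U_2$ and multiplies the Hermite component of degree $j\ge1$ by $(-\alpha)^j$. So this conditional expectation has $L^2$ norm at most $\alpha\sigma$. By Pythagoras' theorem, \eqref{close} and Lemma~\ref{trace}(c),
\[
\sqrt{1-\alpha^2}\,\sigma\le\Lt{\delta(A_2,A_0)}\le C\tau.
\]
Let $B=B_{y_1}$, which is known at the start of the new move. Then $\Lt{\delta(A_0,B)}=\sigma$, and the triangle inequality gives
\begin{equation}\label{pred}
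\Lt{\delta(A_0,B)}+\Lt{\delta(A',B)}\le C\tau,\qquad
\Lt{\delta(g_x^Tg_x,B)}\le\beta+C\tau.
\end{equation}
Take as the new target $g'$ the matrix $B^{1/2}$ followed by zero rows. This proves the bound on $\beta'$.

Apply Lemma~\ref{align} with $G=B^p$ and $v_i=\sqrt w\,B^{(p-1)/2}z_i$, where $z_i$ are the coefficients of run $0$. The numbers $a_{ij}$ are known before the variable $\xi_i$ of that run is read. Using extra randomness, we may therefore write $\xi_i=\sum_ja_{ij}\xi_{ij}$ with fresh independent standard normals $\xi_{ij}$. Give $\xi_{ij}$ the coefficient $\sqrt w\,a_{ij}z_i$ and the frame vector $f_{ij}$. This changes neither $M'$ nor $A'$.

At the end of run $0$, both $x$ and the isometry $O$ of the lemma are known. Write $g_x=O_x(g_x^Tg_x)^{1/2}$ with $O_x$ an isometry. Choose an isometry $O':\R^L\to\R^{L'}$ with $O'O_x=O$ and with range orthogonal to the $f_{ij}$. Give $\tilde\xi_i$ the frame vector $O'f_i$, and complete the frame by terms with zero coefficients. Then
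\[
h'B^{(p-1)/2}=\sum_{i,j}a_{ij}f_{ij}v_i^T+\sqrt{1-w}\,O'\tilde hB^{(p-1)/2}.
\]
By \eqref{bures} and Lemma~\ref{trace}(a), $b(\sum v_iv_i^T,wG)\le\delta(A_0,B)$. Hence
\[
\|h'-g'\|_B\le44\,\delta(A_0,B)+\sqrt{1-w}\,\|\tilde h-O_xB^{1/2}\|_B.
\]
Parts (a)--(c) of Lemma~\ref{trace} also give
\begin{align*}
\|\tilde h-O_xB^{1/2}\|_B&\le\sqrt{1.01}\,\big(\rho(\tilde h,h_2)+\rho(h_2,g_x)+\delta(g_x^Tg_x,B)\big),\\
\sqrt{0.99}\,\rho(h',g')&\le\sqrt p\,\|h'-g'\|_B+\delta(A',B).
\end{align*}
Take $L^2$ norms and use \eqref{close} and \eqref{pred}. The coefficient of $\varepsilon$ is at most $\sqrt{1.1\cdot1.01/(2\cdot0.99)}<3/4$, which proves \eqref{contract}.

\medskip
\noindent{\it Step 5. Iteration.} Double the first move repeatedly, and let the subscript $j$ count the doublings. For a suitable absolute $C_0$, put $e_j=\varepsilon_j+C_0\beta_j$. If $k_0$ is large, \eqref{contract} gives $e_{j+1}\le\frac45e_j+C\kappa_j$. Consequently, for every $J$,
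\[
\sum_{j<J}e_j^2\le Ce_0^2+C\sum_{j<J}\kappa_j^2.
\]
Choose $p=1+C_1\alpha$ with $C_1$ a large absolute constant, and enlarge $k_0$ so that $p\le p_0$. When \eqref{psi} is summed, the total coefficient of $\sum\kappa_j^2$ is then negative. By \eqref{start}, $\Psi_J\le C$ for every $J$. H\"older's inequality gives
\[
\E|M_J|^2=\E\tr A_J\le m^{1-1/p}\,\Psi_J^{1/p}\le Cm^{C/k}.
\]

Choose $J$ with $r\le\gamma^Ju<2r$. By \eqref{scale}, we have $a_J\le2\gamma^Ju$ and $a_j\le\min\{\Lambda\gamma^ju,3r\}$ for $j\le J$. Thus $\sum_{j\le J}a_j\le Cr\log\Lambda$. Finally, \eqref{scale} and the bound $q_J\le a_J(\Lt{M_J}+\eta_J)$ give
\[
q_0\le\gamma^{-J}a_J\Lt{M_J}+\eta_0\sum_{j\le J}a_j\le Cu\,(m^{C/k}+\log\Lambda).\qedhere
\]
\end{proof}

\section{Extended Kirszbraun's Theorem}

We first deduce an approximation result at a single scale. Throughout this section, $K=C(m^{C/k}+\log m)$ with $C$ large enough.

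\begin{lem}\label{smooth}
Let $X$ be a finite $k$-locally Euclidean metric space with $k\ge2k_0$, and let $r>0$. Suppose $\varphi:X\to\R^m$ satisfies $|\varphi(x)-\varphi(y)|\le d(x,y)+r$ for all $x,y$. Then some $K$-Lipschitz map $\Phi:X\to\R^m$ satisfies $|\Phi-\varphi|\le Kr$ everywhere.
\end{lem}

\begin{proof}
{\it Step 1. Duality.} Consider vectors $W_{xy}\in\R^m$, one for each pair of distinct points, with the pairs oriented arbitrarily. Let $\mu(x)=\sum_yW_{yx}-\sum_yW_{xy}$ be the net inflow at $x$, and put
\[
\Gamma=\sum d(x,y)|W_{xy}|+r\sum_x|\mu(x)|.
\]
The conditions on $\Phi$ say that an affine subspace meets a product of balls. By separation, it suffices to prove
\begin{equation}\label{dual}
\sum_x\langle\varphi(x),\mu(x)\rangle\le K\Gamma\qquad\text{for every }W.
\end{equation}
A pair with $d(x,y)>r$ contributes at most $2d(x,y)|W_{xy}|$ to the left side, and deleting all such pairs at most doubles $\Gamma$. We may therefore assume that $W\ne0$ is supported on pairs at distance at most $r$.

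\medskip
\noindent{\it Step 2. An enlarged space.} Take an integer $n_0$ such that $u=r/n_0$ is below every nonzero distance in $X$. Identify $X$ with the standard basis of $\R^X$. On vectors with zero sum use the quadratic form $-\frac12\sum v_xv_yd(x,y)^2$, which reproduces $d^2$, and add one orthogonal Euclidean coordinate.

Divide each segment $xy$ with $d(x,y)\le r$ into $\lceil d(x,y)/u\rceil$ equal pieces. At each $x\in X$ attach a segment of length $r$ in the new direction, divided into $n_0$ equal pieces. Let $Y$ be the set of endpoints of all pieces. Each point of $Y$ involves at most two points of $X$, so $Y$ is a $\lfloor k/2\rfloor$-locally Euclidean pseudometric space.

We regularize $\varphi$ by taking barycenters, in the spirit of \cite{LN}. For $y$ on a segment of the first kind, let $\hat\varphi(y)$ be the mean of the probability density on $\R^m$ proportional to $\exp(-mV_y(v)/r)$, where
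\[
V_y(v)=\min_{x\in X}\big(d(y,x)+|v-\varphi(x)|\big).
\]
Let $\hat\varphi$ be constant along each attached segment.

If $x_y\in X$ is nearest to $y$, then $V_y(v)$ differs from $|v-\varphi(x_y)|$ by at most $2r$. So $\exp(m|v-\varphi(x_y)|/(2r))$ has mean at most $e^{4m}2^m$. By Jensen's inequality, $|v-\varphi(x_y)|$ has mean at most $10r$. It follows that $|\hat\varphi-\varphi|\le10r$ on $X$, and that
\[
|\hat\varphi(y)-\hat\varphi(y')|\le\min\{d(y,y')+23r,\ Cm\,d(y,y')\}.
\]
The second bound follows from the first when $d(y,y')\ge r/m$. Otherwise it holds because the ratio of the two densities lies between $e^{\pm2md(y,y')/r}$.

\medskip
\noindent{\it Step 3. The random step.} Give each piece of a segment $xy$ the flow $W_{xy}$ and the weight $|W_{xy}|$. On the segment attached at $x$, give the $i$th piece ($0\le i<n_0$) the outward flow $(1-i/n_0)\mu(x)$ and the weight $|\mu(x)|$. The total weight $\Omega$ is at most $2\Gamma/u$.

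Pick a piece with probability proportional to its weight and orient it at random as $(x,y)$. Let $Z$ be its flow from $x$ to $y$ divided by its weight. The flow is conserved except at the new points of the attached segments, where $|\E[Z\mid x]|\le1/n_0=u/r$. Theorem~\ref{core}, applied to $\hat\varphi/23$ with $\Lambda=Cm$, gives
\[
\sum_{x\in X}\langle\hat\varphi(x),\mu(x)\rangle=\Omega\,\E\langle\hat\varphi(y)-\hat\varphi(x),Z\rangle\le C(m^{C/k}+\log m)\,\Gamma.
\]
Replacing $\hat\varphi$ by $\varphi$ costs at most $10\Gamma$, and \eqref{dual} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ext}]
For $k<2k_0$, the classical bound $\sqrt m$ suffices if $C\ge k_0$. Otherwise let $f$ be the given map. Put $e(x)=d(x,S)$, and let $\varphi(x)$ be the value of $f$ at a point of $S$ nearest to $x$. Then
\[
|\varphi(x)-\varphi(y)|\le d(x,y)+e(x)+e(y).
\]
For $j\in\mathbb Z$, Lemma~\ref{smooth} gives a $K$-Lipschitz map $\Phi_j$ on $\{e\le2^{j+2}\}$ with $|\Phi_j-\varphi|\le2^{j+3}K$. Let $\chi_j$ be the piecewise linear partition of unity on $(0,\infty)$ with $\chi_j(2^j)=1$ and support $[2^{j-1},2^{j+1}]$. Define $\Phi=f$ on $S$ and $\Phi(x)=\sum_j\chi_j(e(x))\Phi_j(x)$ elsewhere. Then $|\Phi-\varphi|\le16Ke$.

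Suppose $e(x)\ge e(y)$. If $d(x,y)\ge e(x)/2$, the preceding bounds give $|\Phi(x)-\Phi(y)|\le CKd(x,y)$. Otherwise $e(y)>e(x)/2$, and
\[
\Phi(x)-\Phi(y)=\sum_j\chi_j(e(y))\big(\Phi_j(x)-\Phi_j(y)\big)+\sum_j\big(\chi_j(e(x))-\chi_j(e(y))\big)\big(\Phi_j(x)-\varphi(x)\big).
\]
At most four indices contribute. For each of them, both points lie in the domain of $\Phi_j$, and both terms have norm at most $CKd(x,y)$.
\end{proof}

\section{Extended Bourgain's Theorem}

On a well separated set only a few scales are involved, and \eqref{star} can be used directly. We combine it with the entropy method for random walks; see \cite{BDKY}.

\begin{lem}\label{net}
Let $S$ be a finite $k$-locally Euclidean metric space with $k\ge4$, in which distinct points are at distance at least $r$. For $R\ge100r$ there is a $1$-Lipschitz map $\psi$ from $S$ into Hilbert space such that
\[
|\psi(x)-\psi(y)|\ge\frac{cR\,(r/R)^{4/k}}{\sqrt{\log|S|}}\qquad\text{whenever }d(x,y)\ge R.
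\]
\end{lem}

\begin{proof}
Write $\gamma=2^\theta$, so that $1-1/(2\theta)\le2\theta-1\le4/k$. Let $T$ be the largest power of $2$ with $T^\theta r\le R/100$. Then $r\sqrt T\ge cR(r/R)^{4/k}$.

Let $\nu$ be a symmetric probability measure on pairs at distance at least $R$. Let $c_{xy}>0$, for $x\ne y$, be symmetric weights with $\sum c_{xy}d(x,y)^2=1$. By semidefinite duality, as in \cite{LLR}, it suffices to find for each such choice a map $\psi$ with
\begin{equation}\label{goal}
\E_\nu|\psi(x)-\psi(y)|^2\ge1,\qquad\sum c_{xy}|\psi(x)-\psi(y)|^2\le\frac{18\log|S|}{Tr^2}.
\end{equation}

Let $\nu_1$ be the marginal of $\nu$. Define a probability measure $\pi$ by $\Omega\,\pi(x)=\nu_1(x)+2r^2\sum_yc_{xy}$, so that $1\le\Omega\le3$. Let $(x_t)$ be the stationary reversible chain with $\pi(x)P(x,y)=r^2c_{xy}/\Omega$ for $x\ne y$. It has $P(x,x)\ge1/2$ and $\Lt{d(x_0,x_1)}\le r$.

Given $x_t$, the points $x_0$ and $x_{2t}$ are independent with the same law. So \eqref{star} gives $\Lt{d(x_0,x_{2^j})}\le\gamma^jr$. By binary expansion, $\Lt{d(x_0,x_t)}\le R/40$ for all $t<T$. Hence the chain started from $\nu_1$ is at distance $R/2$ or more from its start at time $t$ with probability at most $3/400$. For $\psi_t(x)=\sqrt{P^t(x,\cdot)}\in\R^S$ this gives
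\[
\E_\nu\langle\psi_t(x),\psi_t(y)\rangle\le2\sqrt{3/400}<1/2.
\]
Thus every $\psi_t$ with $t<T$ satisfies the first part of \eqref{goal}.

Let $H_t\le\log|S|$ be the entropy of $x_t$ given $x_0$. The difference $H_{t+1}-H_t$ is the expected relative entropy of $P^t(x_1,\cdot)$ with respect to $P^{t+1}(x_0,\cdot)$. It is therefore at least $\E|\psi_t(x_1)-\psi_{t+1}(x_0)|^2$. Since $P(x,x)\ge1/2$, it is also at least $\frac12\E|\psi_t(x_0)-\psi_{t+1}(x_0)|^2$. So for some $t<T$,
\[
\E|\psi_t(x_1)-\psi_t(x_0)|^2\le6(H_{t+1}-H_t)\le6\log|S|/T,
\]
which gives the second part of \eqref{goal}.
\end{proof}

The scales are combined by the following result of Arora, Lee and Naor.

\begin{thm}[{\cite[Theorem 4.1]{ALN}}]\label{glue}
Let $X$ be an $n$-point metric space, $\frac12\le s\le1$ and $K_0>0$. Suppose that for every $R>0$ and $S\subseteq X$ there is a $1$-Lipschitz map $\psi$ from $X$ into Hilbert space with $|\psi(x)-\psi(y)|\ge R/(K_0(\log|S|)^s)$ for all $x,y\in S$ with $R\le d(x,y)\le6R$. Then $c_2(X)=O((\log n)^s\log\log n)$, with a constant depending only on $K_0$ and $s$.
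\end{thm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}]
For $k$ below any fixed absolute constant, Bourgain's theorem suffices after enlarging $C$. So assume that $k$ is large. Fix $R>0$ and $S\subseteq X$ with $|S|\ge2$. Put $N=\log(3|S|)$ and $r=R/(C_2N^2)$, where $C_2$ is a large absolute constant. Let $S'$ be a maximal $r$-separated subset of $S$.

Apply Lemma~\ref{net} to $S'$ at scale $R/2$, and then the dimension reduction lemma of \cite{JL}. We obtain a $1$-Lipschitz map $S'\to\R^m$, with $m\le CN$, that separates pairs at distance at least $R/2$ by
\[
\sigma=cR\,(r/R)^{4/k}N^{-1/2}.
\]
Theorem~\ref{ext} extends it to $X$ with Lipschitz constant $K\le C(N^{C/k}+\log N)$.

As $k$ is large, $K\le C\sqrt N$ and $\sigma\ge cRC_2^{-1/4}/N$. Thus $2Kr\le\sigma/2$ for a suitable $C_2$. Every point of $S$ is within $r$ of $S'$, so the extension separates pairs of $S$ at distance at least $R$ by $\sigma/2$. Divide the map by $K$ and use $\log N\le kN^{1/k}$. The hypothesis of Theorem~\ref{glue} then holds with $s=\frac12+\frac Ck\le1$ and with $K_0$ depending only on $k$. The factor $\log\log n$ is absorbed by increasing $C$ and $C_k$.
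\end{proof}

\subsection{A lower bound from graphs of large girth}

It remains to show that a term of order $1/k$ is needed in the exponent. We use the fact that finite tree metrics have negative type with an exponent greater than $1$; see Doust and Weston \cite{DW}. The following version is uniform in the edge lengths.

\begin{lem}\label{tree}
Let $\epsilon=1/(4k)$. For any $k$ vertices of a tree with path metric $\ell$, and any $R>0$, the matrix $\big(\exp(-(\ell(x,y)/R)^{1+\epsilon})\big)$ is PSD.
\end{lem}

\begin{proof}
By Schoenberg's theorem \cite{Sch}, it suffices to show that the form $-\sum v_xv_y\ell(x,y)^{1+\epsilon}$ is nonnegative when $\sum v_x=0$. Take the subtree spanned by the $k$ vertices and suppress its other vertices of degree two. Fewer than $2k$ edges remain, with lengths $\ell_e$. The differences of their endpoints form a basis of the vectors with zero sum.

In this basis the diagonal entries of the form are $2\ell_e^{1+\epsilon}$. For distinct edges $e,f$ at distance $\ell_0$, the entry has absolute value
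\[
\epsilon(1+\epsilon)\int_0^{\ell_e}\!\!\int_0^{\ell_f}(\ell_0+s+t)^{\epsilon-1}\,dt\,ds\le4\epsilon\,(\ell_e\ell_f)^{(1+\epsilon)/2},
\]
where we used $s+t\ge\sqrt{st}$. Since $2k\cdot4\epsilon=2$, the matrix is diagonally dominant after a diagonal scaling.
\end{proof}

\begin{ex}[The lower bound in Theorem~\ref{main}]\label{sharp}\rm
Let $n$ be large in terms of $k$. By \cite{LPS}, there is a $6$-regular graph with between $\sqrt n$ and $n$ vertices, with girth at least $c\log n$ and with spectral gap at least $c$. Let $\ell$ be its path metric, and set
\[
R=\frac{c'\log n}{k^2\log\log n},\qquad R'=R\log(kR^2),\qquad
A=\Big(e^{-(\ell(x,y)/R)^{1+\epsilon}}\Big)_{x,y}+R^{-2}I,
\]
where $c'$ is small enough that the girth exceeds $k^2R'$.

Every $k\times k$ principal submatrix of $A$ is PSD. To see this, take $k$ vertices and join each pair at distance at most $R'$ by a shortest path. These paths have fewer than $k^2R'$ edges in total, so they form a forest. Compute the exponential matrix with the forest distances, putting zeros between different components. It is PSD by Lemma~\ref{tree}. Its entries differ from those for $\ell$ by at most $e^{-R'/R}=1/(kR^2)$, and the term $R^{-2}I$ absorbs this error.

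In the metric \eqref{gram} defined by $A$, adjacent vertices have $d^2\le4R^{-1-\epsilon}$. At least half of all pairs have $\ell\ge R$, and hence $d^2\ge1$. For any map into Hilbert space, the spectral gap bounds the mean squared distance over all pairs by $C$ times the mean over edges. Therefore
\[
c_2(n,k)\ge cR^{(1+\epsilon)/2}\ge c\Big(\frac{\log n}{k^2\log\log n}\Big)^{\frac12+\frac1{8k}}\ge c_k(\log n)^{\frac12+\frac1{9k}}.
\]
Smaller values of $n$ are covered by decreasing $c_k$. This completes the proof of Theorem~\ref{main}.
\end{ex}

\begin{thebibliography}{99}\small
\bibitem{ABDLR} J. Acevedo, G. Blekherman, S. Debus, S. Lee, C. Riener, Eigenvalues of locally positive semidefinite matrices: non-convexity and geometry, arXiv:2608.15444.
\bibitem{ALN} S. Arora, J. R. Lee, A. Naor, Euclidean distortion and the sparsest cut, \emph{J. Amer. Math. Soc.} 21 (2008).
\bibitem{ALNRRV} S. Arora, L. Lov\'asz, I. Newman, Y. Rabani, Y. Rabinovich, S. Vempala, Local versus global properties of metric spaces, \emph{SIAM J. Comput.} 41 (2012).
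\bibitem{Ball} K. Ball, Markov chains, Riesz transforms and Lipschitz maps, \emph{Geom. Funct. Anal.} 2 (1992).
\bibitem{BDKY} I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin, Disorder, entropy and harmonic functions, \emph{Ann. Probab.} 43 (2015).
\bibitem{BDMS} G. Blekherman, S. S. Dey, M. Molinaro, S. Sun, Sparse PSD approximation of the PSD cone, \emph{Math. Program.} 191 (2022).
\bibitem{BDSS} G. Blekherman, S. S. Dey, K. Shu, S. Sun, Hyperbolic relaxation of $k$-locally positive semidefinite matrices, \emph{SIAM J. Optim.} 32 (2022).
\bibitem{Bou} J. Bourgain, On Lipschitz embedding of finite metric spaces in Hilbert space, \emph{Israel J. Math.} 52 (1985).
\bibitem{CMMV} D. Chakarov, S. Mahabadi, Y. Makarychev, A. Vakilian, Bourgain's theorem for a union of Euclidean metric spaces, arXiv:2611.08546.
\bibitem{CMM} M. Charikar, K. Makarychev, Y. Makarychev, Local global tradeoffs in metric embeddings, \emph{SIAM J. Comput.} 39 (2010).
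\bibitem{Cuc} I. Cuculescu, Martingales on von Neumann algebras, \emph{J. Multivariate Anal.} 1 (1971).
\bibitem{DW} I. Doust, A. Weston, Enhanced negative type for finite metric trees, \emph{J. Funct. Anal.} 254 (2008).
\bibitem{EM} R. Eldan, D. Mikulincer, Stability of the Shannon--Stam inequality via the F\"ollmer process, \emph{Probab. Theory Related Fields} 177 (2020).
\bibitem{FMS} S. Fallat, S. Mondal, H. Sendov, Determinant bounds for $(n-1)$-locally positive semidefinite matrices, arXiv:2605.08101.
\bibitem{FC} C. A. Fuchs, C. M. Caves, Mathematical techniques for quantum communication theory, \emph{Open Syst. Inf. Dyn.} 3 (1995).
\bibitem{JL} W. B. Johnson, J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, \emph{Contemp. Math.} 26 (1984).
\bibitem{Kir} M. D. Kirszbraun, \"Uber die zusammenziehende und Lipschitzsche Transformationen, \emph{Fund. Math.} 22 (1934).
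\bibitem{LN} J. R. Lee, A. Naor, Extending Lipschitz functions via random metric partitions, \emph{Invent. Math.} 160 (2005).
\bibitem{LLR} N. Linial, E. London, Y. Rabinovich, The geometry of graphs and some of its algorithmic applications, \emph{Combinatorica} 15 (1995).
\bibitem{LPS} A. Lubotzky, R. Phillips, P. Sarnak, Ramanujan graphs, \emph{Combinatorica} 8 (1988).
\bibitem{MP} M. B. Marcus, G. Pisier, Characterizations of almost surely continuous $p$-stable random Fourier series and strongly stationary processes, \emph{Acta Math.} 152 (1984).
\bibitem{Sch} I. J. Schoenberg, Metric spaces and positive definite functions, \emph{Trans. Amer. Math. Soc.} 44 (1938).
\end{thebibliography}

\medskip
\noindent{\small\textbf{Typographical correction.} In Step 2 of the proof of Theorem~\ref{core}, the definition of $\tilde\omega$ should read $\tilde\omega=(\omega_2+\alpha\omega_1)/\sqrt{1-\alpha^2}$.}

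\end{document}
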